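# Recovering the Distribution of Individual Treatment Effects from Paired Event Times with an Unknown Common Error Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Phase II trials of targeted cancer therapies often report how many patients have a growth modulation index (GMI), the ratio of progression times on two successive treatment lines, above 1.3. This proportion is meant to measure benefit, but it mixes benefit with chance variation between lines. We study the model $T_0=\theta\varepsilon_0$, $T_1=\theta R\varepsilon_1$. The prognosis $\theta$ and the individual effect $R$ have an unspecified joint law. The errors are independent draws from one unknown law and are independent of $(\theta,R)$.

We prove that the law of $(T_0,T_1)$ determines the law of $(\theta,R)$ and the error law, up to the scale of $\theta$, among models satisfying three conditions. The lower tail of $\log R$ is lighter than every Gaussian tail, the log error has a zero-free characteristic function, and the conditional Mellin transforms of $R$ given $\theta$, and those given $\theta R$, have no common zero in a half-plane. No tail condition is placed on prognosis or benefit, and the fraction who benefit is unrestricted. The Gaussian threshold is sharp, and the GMI distribution alone does not suffice.

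We also estimate the survival function of $R$. For this we assume effects bounded below, exponential moments on the log scale, a uniform version of the third condition, a known lower envelope for the error characteristic function, and independent censoring with sufficient follow-up. The estimator attains the minimax rate for a known error law. This rate is $1/\log n$ for exponential envelopes, which cover Weibull errors, and $n^{-1/(4m+1)}$ for polynomial envelopes of order $m\ge1/2$.

## 1 Introduction

A targeted therapy is expected to slow the disease considerably in some patients and to do little in others. Its early evaluation therefore turns on how many patients benefit, and by how much. Trials of such therapies often have no control arm. What they do have, for every patient, is the progression time $T_0$ on the previous treatment, in addition to the progression time $T_1$ on the new one.

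Von Hoff [1] suggested comparing these times through the growth modulation index (GMI) $T_1/T_0$, with values above about 1.3 counted as benefit [2]. Chen, Burkard, Wu, Kolesar and Wang [3] observed that the GMI is subject to dependent censoring and proposed a kernel Kaplan–Meier estimator of $S_{\rm G}(r)=\Pr(T_1/T_0>r)$. A recent benchmarking study recommends this estimator [4].

Even exact knowledge of $S_{\rm G}$ leaves the clinical question open. In the Weibull frailty model of [3], with the shape 2 fitted there to trial data, a treatment with no effect gives $S_{\rm G}(1.3)=1/(1+1.3^2)\approx0.37$. Edelmann et al. [5] discuss further shortcomings of the endpoint. The quantity of interest is the distribution of the factor $R$ by which treatment slows a patient's disease. Separating $R$ from chance variation is usually thought to require repeated periods on the same treatment [6]. Longer panels can identify such distributions [7, 8], whereas marginal distributions combined with monotone response give only bounds [9]. A GMI trial has one period on each treatment.

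Several results address two measurements with unknown errors. Kotlarski's lemma [10] covers a constant effect. Schennach and Hu [11] treat a deterministic relation between the two latent variables. Delaigle and Hall [12] use the phase of a characteristic function to remove unknown symmetric noise from a single variable, which here would be the log GMI.

The closest result is that of Gassiat, Le Corff and Lehéricy [13]. Under a dependence condition, they identify a latent vector whose Laplace transform has order less than two, and they allow arbitrary independent errors in its two components. Their tail assumption applies in every direction. In our setting it excludes gamma frailties, lognormal frailties, and effects with a power-law upper tail.

In this paper, we show that when the two errors have the same law, with a zero-free characteristic function, a tail condition in **one direction** is enough: severe harm must be rare. We also need the dependence condition of [13], but only on a half-plane. Under quantitative versions of these assumptions, including a lower bound on the effect and sufficient follow-up, we show that not knowing the error law leaves the minimax rate unchanged. In Section 2, we state the identification theorem, construct the estimator and give its rate. In Section 3, we verify the conditions in clinical models and show by example that the main assumptions cannot be dropped. Section 4 discusses limitations. The theorems are proved in the Appendix.

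## 2 Methods

We assume that
$$T_0=\theta\varepsilon_0,\qquad T_1=\theta R\varepsilon_1, \tag{1}$$
where all variables are positive and finite. The three components $(\theta,R)$, $\varepsilon_0$ and $\varepsilon_1$ are independent, and $\varepsilon_0$ and $\varepsilon_1$ have the same law. The effect $R$ may depend on $\theta$, and it includes any period effect shared by all patients. The simulation model of [3] is the case of constant $R$, gamma $\theta$ and Weibull errors. Our target is $S_R(r)=\Pr(R>r)$.

Multiplying $\theta$ by a constant and dividing the errors by it changes neither the data nor $S_R$. We call two models *equivalent* if their laws differ only in this way.

We observe $n$ independent copies of $(T_0,Y_1,\Delta_1)$, where $Y_1=\min(T_1,C_1)$, $\Delta_1=I(T_1\le C_1)$ and $C_1$ is the censoring time. Suppose that $C_1$ and $T_1$ are independent given $T_0$, and that $\Pr(C_1>t\mid T_0)>0$ almost surely for each $t$. The conditional product-limit formula then recovers the law of $(T_0,T_1)$. We first ask what this law determines.

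Write $U=\log\theta$, $V=\log(\theta R)$ and $\beta=\log R=V-U$. Let $a(t)=E\varepsilon_0^{it}$ and $\varphi(s,t)=Ee^{isU+itV}$, so that
$$\Phi(s,t):=E\,T_0^{is}T_1^{it}=a(s)a(t)\varphi(s,t).$$
Let $\mathbb H$ be the open upper half-plane and $\overline{\mathbb H}$ its closure. We use three conditions.

**(C1)** $E\exp\{c\min(\beta,0)^2\}<\infty$ for every $c>0$.

**(C2)** The function $a$ has no real zero.

**(C3)** Both of the following sets are empty:
$$Z_U=\{z\in\overline{\mathbb H}:E(e^{iz\beta}\mid U)=0\text{ a.s.}\},\qquad Z_V=\{z\in\overline{\mathbb H}:E(e^{iz\beta}\mid V)=0\text{ a.s.}\}.$$

Condition (C1) makes these conditional expectations well defined. It holds whenever $R$ is bounded away from zero. Condition (C3) allows each conditional transform to have zeros, and excludes only a zero shared by almost all values of the conditioning variable. For real $w$ and $z\in\overline{\mathbb H}$, put
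$$\psi_U(w,z)=Ee^{iwU+iz\beta},\qquad \psi_V(w,z)=Ee^{iwV+iz\beta}.$$
By uniqueness of Fourier transforms, $z\in Z_U$ exactly when $\psi_U(\cdot,z)\equiv0$, and likewise for $Z_V$. A star marks quantities belonging to a second model.

**Theorem 1.** *Suppose that two models of the form (1) satisfy (C1) and give the same law of $(T_0,T_1)$. Suppose that the first satisfies (C2), and that its sets $Z_U$ and $Z_V$ contain no real point.*

*(a) The function $a^*$ has no real zero, and $a/a^*$ extends to a meromorphic function on $\mathbb C$. Its poles lie in $Z_U\cup(-Z_V)$, and its zeros lie in $Z_U^*\cup(-Z_V^*)$.*

*(b) If both models satisfy (C3), they are equivalent. In particular, $S_R=S_R^*$.*

*(c) Suppose that the first model satisfies (C3), and that for some $r_0>0$ we have $R\ge r_0$, $\Pr(R=r_0)>0$ and $R^*\ge r_0$. Then the models are equivalent, with no further condition on the second.*

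Taking $r_0=1$ in part (c) gives a simple reading. Suppose that the true model satisfies (C2) and (C3), harms nobody, and leaves some patients unaffected. Then it is the only model (1) without harm that can explain the data.

Next, we consider estimation. Fix $M\ge1$ and a decreasing positive function $\nu$. Let $\mathcal P$ be the class of models (1) with the following properties.

**(P1)** $|a(t)|\ge\nu(|t|)$ for all real $t$.

**(P2)** $E\exp\{(|U|+|V|)/M\}\le M$.

**(P3)** For some unknown $\kappa\in[-M,M]$ we have $\beta\ge\kappa$ and, for every $z\in\overline{\mathbb H}$,
$$\max_{|w|\le1}|e^{-i\kappa z}\psi_U(w,z)|\ge 1/M,\qquad \max_{|w|\le1}|e^{-i\kappa z}\psi_V(w,z)|\ge 1/M.$$

Property (P3) is a uniform version of (C3). Letting $z\to i\infty$ shows that it implies $\Pr(\beta=\kappa)\ge1/M$. If these patients are the nonresponders, then $e^\kappa$ is the period effect and $Re^{-\kappa}$ is the net benefit.

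We treat two envelopes, each with its own frequency cutoff $\tau_n$:

| Case | $\nu(t)$ | $\tau_n$ |
|---|---|---|
| Exponential | $M^{-1}e^{-Mt}$ | $(\log n)/(8M)$ |
| Polynomial, $m\ge1/2$ | $M^{-1}(1+t)^{-m}$ | $n^{1/(4m+1)}$ |

Let $S_1(t)=\Pr(T_1>t)$ and $G(t)=\Pr(C_1>t)$. Our assumption of sufficient follow-up is the following, for fixed $c_1\in(0,1]$ and $\gamma\in[0,1)$.

**(F)** $C_1$ is independent of $(T_0,T_1)$, the functions $S_1$ and $G$ are continuous, and $G\ge c_1S_1^\gamma$.

With $\hat G$ the Kaplan–Meier estimator of $G$, we estimate $\Phi$ by
$$\hat\Phi(s,t)=\frac1n\sum_{j=1}^n\frac{\Delta_{1j}\,T_{0j}^{is}\,Y_{1j}^{it}}{\hat G(Y_{1j}-)}.$$
The line $s+t=0$ carries the GMI distribution. We fit the model on this line and on a band around it, using the seminorm
$$\|D\|_\tau^2=\frac1\tau\int_{|t|\le\tau+1}\Big\{|D(-t,t)|^2+\int_{-2}^2|D(w-t,t)|^2\,dw\Big\}\,dt.$$
Put $\tau_n'=\tau_n/\log\tau_n$. Choose $\hat P\in\mathcal P$ to minimize
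$$\|\hat\Phi-\Phi_P\|_{\tau_n}+\|\hat\Phi-\Phi_P\|_{\tau_n'} \tag{2}$$
to within $n^{-1/2}$. Taking the first such model in a fixed countable dense subfamily makes the choice measurable. Let $\hat S_R$ and $\hat\kappa$ be the quantities belonging to $\hat P$. For a fixed $r_1\ge3$, we measure error by
$$d(\hat S_R,S_R)=\int_0^{r_1}|\hat S_R(r)-S_R(r)|\,\frac{dr}r.$$

**Theorem 2.** *The following hold for either envelope.*

*(a) Uniformly over models in $\mathcal P$ and censoring laws satisfying (F),*
$$d(\hat S_R,S_R)+|\hat\kappa-\kappa|=O_p(1/\tau_n).$$

*(b) If $M$ is sufficiently large, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde S}\ \sup_{P\in\mathcal P}\ \Pr{}_P\{d(\tilde S,S_R)\ge c/\tau_n\}\ge c,$$
*where the infimum is over all estimators. This holds even without censoring and with the error law fixed at a known continuous law. In the exponential case, that law can be any given Weibull law, with $M$ large enough depending on it.*

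These are the rates familiar from Wasserstein deconvolution with known noise [14, 15], for noise with characteristic function $|a|^2$.

## 3 Examples

We first give interpretable situations in which the conditions hold.

**Proposition 1.** *Assume (C1). Each of the following implies (C3).*

*(i) $R\ge r_0>0$, and there is $\theta_0$ with $\Pr(\theta<\theta_0)>0$ and $\Pr(R>r_0\mid\theta<\theta_0)<1/2$.*

*(ii) $R$ takes two values and is independent of neither $\theta$ nor $\theta R$.*

*(iii) $\theta R$ is a one-to-one Borel function of $\theta$.*

*In cases (i) and (ii), if (P2) holds for some $M$, then (P2) and (P3) hold for all sufficiently large $M$.*

*Proof.* In case (i), put $\kappa=\log r_0$ and $u_0=\log\theta_0$. Let $E_0$ be either of the events $\{U<u_0\}$ and $\{V<u_0+\kappa\}$. Then $E_0$ contains $\{\beta=\kappa,U<u_0\}$ and is contained in $\{U<u_0\}$. Hence, for all $z\in\overline{\mathbb H}$,
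$$|E\{e^{iz(\beta-\kappa)}I(E_0)\}|\ge\Pr(\beta=\kappa,U<u_0)-\Pr(\beta>\kappa,U<u_0)>0. \tag{3}$$

In case (ii), let $\kappa$ be the smaller value of $\beta$, and let $p(U)=\Pr(\beta>\kappa\mid U)$. Then $E(e^{iz(\beta-\kappa)}\mid U)=1-p(U)(1-\zeta)$ for some $|\zeta|\le1$. Since $p(U)$ is not constant, no such function vanishes almost surely. The same argument applies to $V$.

In case (iii), both conditional expectations in (C3) equal $e^{iz\beta}$, which is nonzero.

Finally, suppose that the first inequality in (P3) fails for every $M$. Then there are functions $g_k(U)=E(e^{iz_k(\beta-\kappa)}\mid U)$, bounded by one, such that $E\{e^{iwU}g_k(U)\}\to0$ for $|w|\le1$. Let $g$ be a weak $L^2$ limit point. By (P2), $E\{e^{iwU}g(U)\}$ is analytic in a strip. It therefore vanishes identically, and $g=0$. In case (i), this contradicts (3). In case (ii), it contradicts the fact that $g=1-p(U)(1-\zeta)$ for some $|\zeta|\le1$. The second inequality is handled in the same way. ∎

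Consider the gamma–Weibull model of [3], and let a patient respond with probability $p(\theta)$. Nonresponders have $R=r_0$. Responders have $R>r_0$, with any conditional law given $\theta$ for which $ER<\infty$. Suppose that $p(\theta)<1/2$ for $\theta$ near zero, so that the most aggressive tumors usually do not respond. Then case (i) applies, while the overall responding fraction can be any number in $[0,1)$. For Weibull errors with shape $1/\sigma$ and unit scale,
$$|a(t)|^2=\frac{\pi\sigma t}{\sinh(\pi\sigma t)}\ge e^{-\pi\sigma|t|}.$$
The model therefore belongs to $\mathcal P$, with the exponential envelope, for large $M$. The estimator uses neither the gamma nor the Weibull form.

The next four examples mark the limits of Theorem 1.

*The Gaussian threshold is sharp.* Let $U=V=0$, with $N(0,1)$ log errors. The same data arise from independent $N(0,s^2)$ variables $U^*$ and $V^*$, with $N(0,1-s^2)$ log errors. Both models satisfy (C2) and (C3). For any fixed $c$, both have the moment in (C1) finite when $s$ is small. Thus "every $c$" cannot be replaced by any single value.

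*The errors must have the same law.* Let $R=1$, with standard exponential errors. Write $\varepsilon_0=W\varepsilon_0^*$, where $W$ is uniform on $(0,1)$ and $\varepsilon_0^*$ is an independent gamma variable with shape 2. Then $\theta^*=\theta W$ and $R^*=1/W$, with errors $\varepsilon_0^*$ and $\varepsilon_1$, give the same data. Both models satisfy (C1) and (C3), because $Ee^{iz\beta}=1$ and $Ee^{iz\beta^*}=(1-iz)^{-1}$. All error transforms are zero-free. Yet nobody benefits in the first model, and everybody benefits in the second.

*Condition (C3) cannot be omitted.* Let $W_0,W_1$ be Bernoulli$(1/3)$ and $W_0^*,W_1^*$ be Bernoulli$(1/4)$, all independent. Take $(U,V)=(W_0,1+W_1)$, with log errors $W_0^*$ and $W_1^*$. Exchanging the starred and unstarred variables leaves $(T_0,T_1)$ unchanged. Both models have $R\ge1$ and satisfy (C2), but $\Pr(R=1)$ is $2/9$ in one and $3/16$ in the other.

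*The GMI distribution is not enough.* Keep the effects and errors of the last example, but set $\theta=R$ in each model. Both models now satisfy (C1)–(C3), by Proposition 1(iii). They have the same $S_{\rm G}$ and different $S_R$. The ratio cannot distinguish them, although the pair does.

## 4 Discussion

Under model (1) and conditions (C1)–(C3), one progression time on each of two treatments determines the joint distribution of prognosis and treatment effect. This requires no control arm and no parametric family. The last example shows that the necessary information can be lost when each pair is reduced to its ratio.

Identification also extends to short follow-up in common cases. Suppose that $|a(t)|\le Ce^{-c|t|}$, as holds for Weibull, gamma, lognormal and loglogistic errors. Then $(\log T_0,\log T_1)$ has a real-analytic density, which is determined by its restriction to $\{T_1\le t_0\}$ for any $t_0>0$. Among such models, and under conditionally independent censoring, it is enough that $\Pr(C_1>t_0\mid T_0)>0$ almost surely. We prove no rate in this situation.

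There are other limitations. Theorem 2 requires effects bounded below, and its estimator uses $M$ and $\nu$. Criterion (2) is nonconvex, and we have not studied its computation or its finite-sample behavior. With Weibull errors the optimal rate is logarithmic even when their law is known, so a single small trial cannot estimate $S_R$ accurately without further assumptions. Finally, we show that (C3) cannot be removed from the theorem, but not that every model violating it is unidentified. Adaptive estimation and errors whose law depends on response are natural subjects for future work.

## Appendix: Proofs of Theorems 1 and 2

### A.1 Analytic continuation

We repeatedly use *boundary uniqueness*: a function that is continuous on a rectangle standing on the real axis, holomorphic inside it and zero on its base vanishes identically. This follows from Schwarz reflection.

**Lemma 1.** *Let $\psi$ and $\psi^*$ be continuous on $\mathbb R\times\overline{\mathbb H}$ and holomorphic in their second argument on $\mathbb H$. Suppose that $\psi(0,0)\ne0$ and that $\psi(\cdot,t)\not\equiv0$ for every real $t$. Let $f$ and $g$ be continuous and zero-free on $\mathbb R$, with*
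$$\psi^*(w,t)=\psi(w,t)f(t-w)g(t)\qquad(w,t\in\mathbb R). \tag{4}$$
*Then $g$ has a meromorphic extension to $\mathbb H$ that is finite, continuous and zero-free on a neighborhood of $\mathbb R$ in $\overline{\mathbb H}$.*

*Proof.* Let $I$ be a bounded open interval. Call $K=\{x+iy:x\in I,\ 0\le y<Y\}$ *admissible* if $\psi\psi^*$ has no zero on $J\times K$ for some open interval $J$.

We first extend $g$ to an admissible rectangle. Fix continuous logarithms of $f$ and $g$ on $\mathbb R$. Since $J\times K$ is convex, $\psi^*/\psi$ has a continuous logarithm $q(w,z)$ there, holomorphic in $z$. By (4), its branch can be chosen so that
$$q(w,t)=\log f(t-w)+\log g(t)\qquad(w\in J,\ t\in I).$$
Take a smooth $\chi$ with compact support in $J$ and $\int\chi=1$, and put $L(t)=\int\chi(w)\log f(t-w)\,dw$. Since $\int\chi'=0$, for $t\in I$ we have
$$L'(t)=\int\chi'(w)q(w,t)\,dw,\qquad \log g(t)=\int\chi(w)q(w,t)\,dw-L(t).$$
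Both integrals extend continuously to $K$ and holomorphically to its interior. Integrating the first extends $L$, and the second identity then extends $\log g$.

Every real point lies in an admissible rectangle, by (4) and the hypothesis on $\psi$. The extensions agree on overlaps by boundary uniqueness. Hence $g$ extends, without zeros, to the union $\mathcal N$ of all admissible rectangles.

The function $\psi(0,\cdot)\psi^*(0,\cdot)$ is nonzero near the origin, so it has at most countably many zeros in $\mathbb H$. Choose a vertical ray $x_0+i[0,\infty)$ that contains no zero. Given $Y$, compactness provides $\epsilon>0$ such that the rectangle $K$ with base $(x_0-\epsilon,x_0+\epsilon)$ and height $Y$ is admissible with $J=(-\epsilon,\epsilon)$.

Fix $w\in(0,\epsilon)$. Eliminate $f(t-w)$ between the instances $(w,t)$ and $(0,t-w)$ of (4), and apply boundary uniqueness. This gives
$$g(z)=\frac{\psi^*(w,z)\,\psi(0,z-w)}{\psi(w,z)\,\psi^*(0,z-w)}\;g(z-w),\qquad z\in K\cap(K+w).$$
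The multiplier is meromorphic on all of $\mathbb H$ and is not identically zero. Applying the recursion in both directions continues $g$ meromorphically to the strip $0<\operatorname{Im}z<Y$. The intersection of this strip with $\mathcal N$ is connected, so the continuation agrees there with the earlier extension. Since $Y$ is arbitrary, the lemma follows. ∎

### A.2 Proof of Theorem 1

*Part (a).* By (C1), the functions $\psi_U,\psi_V$ and their starred versions have the continuity and holomorphy required in Lemma 1. For real $t$,
$$\psi_U(w,t)=\varphi(w-t,t),\qquad\psi_V(w,t)=\varphi(-t,t+w).$$
Given real $t$, choose $w$ with $\psi_U(w,t)\ne0$. Then $\Phi(w-t,t)\ne0$ by (C2), and hence $a^*(t)\ne0$. Thus $\alpha=a/a^*$ is continuous and zero-free on $\mathbb R$, and for real $w$ and $z$,
$$\psi_U^*(w,z)=\psi_U(w,z)\,\alpha(w-z)\,\alpha(z), \tag{5}$$
$$\psi_V^*(w,z)=\psi_V(w,z)\,\alpha(z+w)\,\alpha(-z). \tag{6}$$

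Lemma 1, applied to (5) with $g(t)=\alpha(t)$ and $f(t)=\alpha(-t)$, continues $\alpha$ to the upper half-plane. Applied to (6), with $w$ replaced by $-w$, $g(t)=\alpha(-t)$ and $f=\alpha$, it continues $\alpha$ to the lower half-plane. The two extensions are continuous near $\mathbb R$ and agree on it. By Morera's theorem they form one meromorphic function on $\mathbb C$. By boundary uniqueness, (5) and (6) persist for $z\in\mathbb H$.

Let $z_0\in\mathbb H$ be a pole of $\alpha$. For all but countably many real $w$, the value $\alpha(w-z_0)$ is finite and nonzero. The left side of (5) is holomorphic, so $\psi_U(w,z_0)=0$ for these $w$, and by continuity for all $w$. Thus $z_0\in Z_U$. In the same way, a zero of $\alpha$ in $\mathbb H$ belongs to $Z_U^*$. Equation (6) gives the assertions for the lower half-plane.

*Part (b).* By part (a), $\alpha=e^h$ for an entire function $h$ with $h(0)=0$. Fix a real $w$ small enough that $\psi_U(w,0)\ne0$. Put $\xi(z)=\psi_U(w,z+w/2)$, and define $\xi^*$ likewise. Neither function is identically zero, and (5) reads
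$$\xi^*=e^{p}\xi,\qquad p(z)=h(w/2+z)+h(w/2-z).$$
On the real line $|\xi|\le1$. On the upper half-disc of radius $\rho$,
$$\log|\xi|\le\log E e^{\rho|\min(\beta,0)|}=o(\rho^2),$$
by (C1) and the inequality $\rho x\le cx^2+\rho^2/(4c)$.

We also need a lower bound in an averaged sense. Fix $z_1\in\mathbb H$ with $\xi(z_1)\ne0$. On the arc of the half-disc, harmonic measure at $z_1$ has angular density
$$\frac{\rho^2-|z_1|^2}{2\pi}\Big(\frac1{|\rho e^{i\vartheta}-z_1|^2}-\frac1{|\rho e^{i\vartheta}-\bar z_1|^2}\Big).$$
For $\rho\ge2|z_1|$, this lies between two positive multiples of $\rho^{-1}\sin\vartheta$, with constants independent of $\rho$. The function $\log|\xi|$ is subharmonic and is nonpositive on the diameter. Its integral over the arc against harmonic measure is therefore at least $\log|\xi(z_1)|$. Combining this with the upper bound gives
$$\int_0^\pi\big|\log|\xi(\rho e^{i\vartheta})|\big|\sin\vartheta\,d\vartheta=o(\rho^2)+O(\rho)=o(\rho^2).$$

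The same holds for $\xi^*$. Since $p$ is even, it follows that
$$\int_0^{2\pi}|\operatorname{Re}p(\rho e^{i\vartheta})|\,|\sin\vartheta|\,d\vartheta=o(\rho^2).$$
Writing $p(z)=\sum_kp_kz^k$, we have
$$\int_0^{2\pi}\operatorname{Re}p(\rho e^{i\vartheta})\,\sin\vartheta\;e^{-3i\vartheta}\,d\vartheta=\frac{\pi}{2i}\,(p_2\rho^2-p_4\rho^4).$$
Hence $p_2=0$, that is, $h''(w/2)=0$. This holds for all small real $w$, so $h$ is linear. As $\alpha(-t)=\overline{\alpha(t)}$, we obtain $\alpha(t)=e^{ict}$ with $c$ real. Thus $a^*(t)=e^{-ict}a(t)$ and $\varphi^*(s,t)=e^{ic(s+t)}\varphi(s,t)$, which is equivalence.

*Part (c).* By part (a), $\alpha$ is entire. Put $\kappa=\log r_0$. By (5), the even entire function $A(z)=\alpha(z)\alpha(-z)$ satisfies
$$A(z)=Ee^{iz(\beta^*-\kappa)}\big/Ee^{iz(\beta-\kappa)}\qquad(z\in\mathbb H).$$
Thus $A$ is a quotient of bounded holomorphic functions in each of the upper and lower half-planes. At $z=iy$, the denominator tends to $\Pr(\beta=\kappa)>0$ as $y\to\infty$. So $A$ is bounded on the imaginary axis.

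Krein's theorem [16, Chapter 6] states that a nonzero entire function that is such a quotient in both half-planes has exponential type, equal to the larger of the two numbers $\limsup_{y\to\infty}y^{-1}\log|A(\pm iy)|$. Here the type is zero. An entire function of zero exponential type that is bounded on a line is constant, by the Phragmén–Lindelöf principle. Hence $A\equiv1$ and $\alpha$ has no zero. The argument for part (b) now applies. ∎

### A.3 A stability inequality

We use the corona theorem for countably many functions [17, 18]. It states that for every $c>0$ there is $C(c)$ with the following property. If $\Omega_1,\Omega_2,\dots$ are holomorphic on $\mathbb H$ and $c^2\le\sum_k|\Omega_k|^2\le1$, then there are holomorphic functions $b_k$ with
$$\sum_kb_k\Omega_k=1,\qquad\sum_k|b_k|^2\le C(c).$$
Cross-multiplied identities and the absence of common zeros are familiar from blind channel identification [19]. Bézout identities are used to invert systems of known convolutions [20]. The next proof draws on both ideas.

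**Lemma 2.** *Let $L\ge M$. Suppose that two models in $\mathcal P$ satisfy*
$$\|\Phi^*-\Phi\|_{\tau_n}+\|\Phi^*-\Phi\|_{\tau_n'}\le Kn^{-1/2}.$$
*Then, for $n\ge n_0$,*
$$\int_{-\infty}^L|\Pr(\beta^*>x)-\Pr(\beta>x)|\,dx\le C(1+K)/\tau_n,$$
*where $C$ and $n_0$ depend only on $M$, $\nu$ and $L$.*

*Proof.* The statement is symmetric in the two models, so we may assume that $\kappa^*\ge\kappa$. Put $\alpha=a/a^*$, $D=\Phi^*-\Phi$, $Q(s,t)=\alpha(s)\alpha(t)$ and
$$e(s,t)=\varphi^*(s,t)-Q(s,t)\varphi(s,t)=\frac{D(s,t)}{a^*(s)a^*(t)}.$$

*Step 1: a four-point identity.* For $(w,v)\in[-1,1]^2$, let the subscripts $0,1,2,3$ denote evaluation at
$$(-t,t),\qquad(w-t,t),\qquad(-t,t+v),\qquad(w-t,t+v),$$
respectively. Then $\varphi_0(t)=Ee^{it\beta}$, $Q_0=|\alpha(t)|^2$ and $Q_0Q_3=Q_1Q_2$. Substituting $Q_j\varphi_j=\varphi_j^*-e_j$ gives
$$\varphi_1^*\varphi_2^*\varphi_3-Q_0\varphi_1\varphi_2\varphi_3^*=\varphi_3(e_1\varphi_2^*+e_2\varphi_1^*-e_1e_2)-Q_0e_3\varphi_1\varphi_2. \tag{7}$$
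Let $\|\cdot\|$ be the $L^2$ norm in $(w,v)$ under the uniform probability on the square, and put
$$\delta(t)=|e_0|+\|e_1\|+\|e_2\|+\|e_3\|.$$
Since $e_1$ does not involve $v$ and $e_2$ does not involve $w$, the norm of (7) is at most $\delta+\delta^2+Q_0\delta$.

*Step 2: a bounded holomorphic multiplier.* The functions $\varphi_j$ and $\varphi_j^*$ extend from real $t$ to $z\in\overline{\mathbb H}$. Explicitly,
$$\varphi_1=\psi_U(w,z),\qquad\varphi_2=\psi_V(v,z),\qquad\varphi_3=Ee^{iwU+ivV+iz\beta}.$$
Define
$$\Omega=e^{-i(2\kappa+\kappa^*)z}\varphi_1\varphi_2\varphi_3^*,\qquad\Omega^*=e^{-i(2\kappa+\kappa^*)z}\varphi_1^*\varphi_2^*\varphi_3.$$
Both have modulus at most one. For $\Omega^*$, this uses $\kappa^*\ge\kappa$.

We claim that $\|\Omega(z)\|\ge c(M)>0$ for all $z$. The three factors $e^{-i\kappa z}\varphi_1$, $e^{-i\kappa z}\varphi_2$ and $e^{-i\kappa^*z}\varphi_3^*$ are holomorphic in $(w,v)$ on $\{|\operatorname{Im}w|,|\operatorname{Im}v|<1/M\}$. By (P2), each is bounded there by $M$. By (P3), each has maximum modulus at least $1/M$ on the real square. If the claim failed, Montel's theorem would give three nonzero holomorphic limits whose product vanishes on the square, and hence everywhere. This is impossible on a connected domain.

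Let $\Omega_k(z)$ and $\Omega_k^*(z)$ be the coefficients in an orthonormal basis of $L^2$ of the square. Take $b_k$ from the corona theorem, and set $B=\sum_kb_k\Omega_k^*$. Then $B$ is holomorphic on $\mathbb H$, $|B|\le C$, and
$$|B(z)-Q_0(t)|\le C\|\Omega^*(z)-Q_0(t)\Omega(z)\|.$$
Letting $z\to t$ vertically and using (7), we obtain $|B-Q_0|\le C(\delta+\delta^2+Q_0\delta)$ for almost every real $t$.

Where $\delta$ is below a sufficiently small constant, this inequality first bounds $Q_0$ and then gives $|B-Q_0|\le C\delta$. Since $Q_0$ is real and $\varphi_0^*=Q_0\varphi_0+e_0$, at such points
$$|\operatorname{Im}B(t)|+|\varphi_0^*(t)-B(t)\varphi_0(t)|\le C\delta(t). \tag{8}$$
The left side is bounded, so after enlarging $C$, inequality (8) holds almost everywhere.

*Step 3: the multiplier is nearly constant.* Put $c_0=\operatorname{Re}B(i)$, so that $|c_0|\le C$. The Schwarz integral formula gives
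$$B(z)=c_0+\frac1\pi\int\Big(\frac1{x-z}-\frac{x}{1+x^2}\Big)\operatorname{Im}B(x)\,dx.$$
For $\tau\ge1$, let $B_1$ and $B_2$ be the contributions of $|x|\le\tau$ and $|x|>\tau$, and put
$$\eta(\tau)^2=\int_{-\tau}^\tau\frac{\delta(t)^2}{1+t^2}\,dt.$$
We have $\operatorname{Re}B_1(i)=0$. Mapping $\mathbb H$ to the unit disc and using Parseval's identity and (8), we get
$$\int\frac{|B_1(t)|^2}{1+t^2}\,dt\le C\eta(\tau)^2.$$
Directly from the integral, $|B_2(0)|\le C/\tau^2$ and $B_2(z)=B_2(0)+zH(z)$, where $H$ is holomorphic with $|H|\le C/\tau$ on $|z|\le\tau/2$.

Let $f(x)=\int\hat f(t)e^{itx}dt$ be Lipschitz with compact support, and write $\|f\|_{H^1}^2=\int(f^2+f'^2)$. Fix a smooth $\chi$ supported in $[-1/4,1/4]$ with $\chi(0)=1$. Let $f_\tau$ have transform $\hat f(t)\chi(t/\tau)$. Then $\|f_\tau-f\|_\infty\le C\|f'\|_\infty/\tau$ and $\|f_\tau\|_\infty\le C\|f\|_\infty$. Moreover,
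$$Ef_\tau(\beta^*)-c_0Ef_\tau(\beta)=\int\hat f(t)\chi(t/\tau)\big\{(\varphi_0^*-B\varphi_0)+B_1\varphi_0+B_2(0)\varphi_0+tH\varphi_0\big\}\,dt.$$

By the Cauchy–Schwarz inequality, the first two terms contribute at most $C\eta(\tau)\|f\|_{H^1}$. The third contributes at most $C\|f\|_\infty/\tau^2$.

For the fourth, Cauchy's estimates show that $u\mapsto\tau H(\tau u)\chi(u)$ and its first two derivatives are bounded by $C$. Hence $H(t)\chi(t/\tau)=\int k(x)e^{itx}dx$ with $\int|k|\le C/\tau$. The fourth term equals $-iE\int f'(\beta+x)k(x)\,dx$, so its modulus is at most $C\|f'\|_\infty/\tau$. We conclude that
$$|Ef(\beta^*)-c_0Ef(\beta)|\le C\big\{\|f'\|_\infty/\tau+\|f\|_\infty/\tau^2+\eta(\tau)\|f\|_{H^1}\big\}. \tag{9}$$

*Step 4: conclusion.* Every argument of $a^*$ in $\delta(t)$ has modulus at most $|t|+1$. By (P1), and the substitution $t\mapsto t-v$ in the terms $e_2$ and $e_3$,
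$$\eta(\tau)\le C\tau^{1/2}\|D\|_\tau\max_{0\le t\le\tau}\frac1{(1+t)\,\nu(t+1)^2}.$$
In the polynomial case, this is at most $C\tau^{2m-1/2}\|D\|_\tau$. In the exponential case, it is at most $Cn^{1/4}\tau^{1/2}\|D\|_\tau$ for $\tau\le\tau_n$. Since $m\ge1/2$, both cases give
$$\eta(\tau_n)\le\frac{CK}{\tau_n},\qquad\eta(\tau_n')\le\frac{CK}{\tau_n\sqrt{\log\tau_n}}. \tag{10}$$

First let $\ell=M\log\tau_n$. Take $f=1$ on $[-\ell,\ell]$, decreasing linearly to zero at $\pm2\ell$. By (P2), both $Ef(\beta)$ and $Ef(\beta^*)$ are within $M/\tau_n$ of one. Also $\|f'\|_\infty=1/\ell$ and $\|f\|_{H^1}\le C\sqrt\ell$. Using (9) at $\tau=\tau_n'$ together with (10), we obtain
$$|1-c_0|\le C(1+K)/\tau_n.$$

Next take $f=0$ on $[L,\infty)$, and on $[-M,L]$ let $f'(x)$ be the sign of $\Pr(\beta^*>x)-\Pr(\beta>x)$. Continue $f$ linearly to zero on $[-M-1,-M]$, and by zero further left. All norms of $f$ in (9) are bounded by $C$. Since $\beta,\beta^*\ge-M$, the integral in the lemma equals $Ef(\beta^*)-Ef(\beta)$. Inequality (9) at $\tau=\tau_n$, with (10) and the bound on $1-c_0$, completes the proof. ∎

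### A.4 Proof of Theorem 2(a)

Let $\tilde\Phi$ be $\hat\Phi$ with the true $G$ in place of $\hat G$. It is unbiased, and by (F),
$$E|\tilde\Phi(s,t)-\Phi(s,t)|^2\le n^{-1}E\{1/G(T_1)\}\le\{nc_1(1-\gamma)\}^{-1}. \tag{11}$$

To control the estimated weights, let $N(t)$ count the observed progressions, let $A(t)$ be the number at risk, and let $\hat S_1$ be the Kaplan–Meier estimator of $S_1$. Put $X=1-\hat G/G$. Since $A(t)=n\hat S_1(t-)\hat G(t-)$,
$$\sup_{s,t}|\hat\Phi-\tilde\Phi|\le\int|X(u-)|\,\hat S_1(u-)\,\frac{dN(u)}{A(u)}. \tag{12}$$

We use the standard martingale properties of the Kaplan–Meier estimator [21]. Stopped at the largest observation, $\hat G/G$ and $\hat S_1/S_1$ are nonnegative martingales with mean one on compact intervals where $S_1G>0$. The stopped process $X$ has predictable variation
$$\int\frac{\hat G(u-)^2}{G(u)^2}\,\frac{I\{A(u)>0\}}{A(u)}\,\frac{-dG(u)}{G(u)}.$$
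Let $\zeta$ be the earlier of the largest observation and the first time that either ratio reaches $1/\epsilon$. By Doob's inequality, $\zeta$ precedes the largest observation with probability at most $2\epsilon$. The binomial bound $E\{I(A>0)/A\}\le2/(nS_1G)$ gives
$$EX(t\wedge\zeta)^2\le\frac2{n\epsilon^2}\int_0^t\frac{-dG}{S_1G^2}\le\frac2{n\epsilon^2S_1(t)G(t)}.$$

The compensator of $N$ is $\int A\,(-dS_1)/S_1$. Hence the integral in (12), stopped at $\zeta$, has expectation at most
$$\frac{\sqrt2}{\epsilon^2\sqrt n}\int\frac{-dS_1}{\sqrt{S_1G}}\le\frac{\sqrt2}{\epsilon^2\sqrt{nc_1}}\int_0^1u^{-(1+\gamma)/2}\,du.$$
The last integral is finite, so (12) is $O_p(n^{-1/2})$ uniformly.

Together with (11), this shows that criterion (2) is uniformly $O_p(n^{-1/2})$ at the true model. By the triangle inequality, the true model and $\hat P$ satisfy the hypothesis of Lemma 2 with $K=O_p(1)$. Taking $L=\max(M,\log r_1)$ bounds $d(\hat S_R,S_R)$. Between $\kappa$ and $\hat\kappa$, the two distribution functions of $\beta$ differ by at least $1/M$. Therefore $|\hat\kappa-\kappa|$ is at most $M$ times the integral in Lemma 2. ∎

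### A.5 Proof of Theorem 2(b)

Let $U\sim N(0,1)$ be independent of $\beta$. Let $\beta=0$ with probability $2/3$, and otherwise let $\beta$ have a law $\mu$ on $[0,1]$. Then $|Ee^{iz\beta}|\ge1/3$ on $\overline{\mathbb H}$. Thus (P2) and (P3) hold for large $M$, uniformly in $\mu$.

*Exponential case.* We use moment matching on Chebyshev nodes, as in [22]. For Weibull errors with shape $1/\sigma$ and unit scale, the log error has density $g(x)=\sigma^{-1}\exp(x/\sigma-e^{x/\sigma})$. This function is entire, and its $L^1$ norms on the horizontal lines with $|\operatorname{Im}x|\le\sigma$ are bounded. Cauchy's formula gives $\|g^{(k)}\|_1\le Ck!\,\sigma^{-k}$.

Put $k=\lceil\log n\rceil\ge3$ and $\ell=\min(\sigma,1)/3$. Let $\mu_0$ and $\mu_1$ be the laws of $\ell(1+\cos\Theta)$, where $\Theta$ is uniform on $\{2\pi j/k\}_{j=0}^{k-1}$ and on $\{(2j+1)\pi/k\}_{j=0}^{k-1}$, respectively. Both grids integrate trigonometric polynomials of degree below $k$ exactly. The first $k-1$ moments of $\mu_0$ and $\mu_1$ therefore agree, and Taylor's formula in $L^1$ gives
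$$\|g*(\mu_0-\mu_1)\|_1\le2\ell^k\|g^{(k)}\|_1/k!\le C3^{-k}=o(1/n).$$
Each observation is a function of the three independent variables $U$, $\log\varepsilon_0$ and $\beta+\log\varepsilon_1$. Hence the total variation distance between the two sample laws tends to zero.

The polynomial defined by $f(\cos\vartheta)=k^{-1}\cos(k\vartheta)\sin^2\vartheta$ is 2-Lipschitz on $[-1,1]$. Its means over the two grids are $1/(2k)$ and $-1/(2k)$. The two targets are therefore at $d$-distance at least $\ell/(6k)$. Le Cam's two-point argument gives the assertion.

*Polynomial case.* Take $a(t)=(1+|t|)^{-m}$. This is the characteristic function of a Cauchy variable whose scale is gamma distributed with shape $m$. Its density is at least $c/(1+x^2)$. The density of $(\log T_0,\log T_1)$ is consequently at least $c'/\{(1+x^2)(1+y^2)\}$, uniformly in $\mu$.

Let $q$ be a Legendre polynomial on $[0,1]$ of degree at least $2m+1$, normalized so that $|q|\le1$ and extended by zero. Put $k=\lceil\tau_n\rceil$. For $\omega\in\{-1,1\}^k$, let $\mu_\omega$ have density
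$$1+\sum_{j=0}^{k-1}\omega_j\,q(kx-j),\qquad0\le x\le1.$$
Changing the $j$th sign changes $\Phi(s,t)$ by
$$\pm\frac2{3k}\,a(s)a(t)\,e^{-(s+t)^2/2}\,e^{ijt/k}\,\tilde q(t/k),\qquad\tilde q(u)=\int q(x)e^{iux}dx.$$

The vanishing moments of $q$ give $|\tilde q(u)|+|\tilde q'(u)|\le C\min(1,|u|^{2m})$. Also $|a'|\le ma$ almost everywhere, and $a(s)\le a(t)(1+|s+t|)^m$. The change in $\Phi$ and its weak derivatives $\partial_s$, $\partial_t$ and $\partial_s\partial_t$ are thus all bounded by
$$Ck^{-1}\max(k,|t|)^{-2m}e^{-(s+t)^2/4}.$$
By Plancherel's identity and the lower bound on the density, neighboring hypotheses have chi-squared divergence at most $Ck^{-4m-1}\le C/n$ per observation. The divergence between their sample laws is therefore bounded.

Assouad's lemma [23, Theorem 2.12] now shows that every estimator of $\omega$ makes at least $ck$ sign errors in expectation under some $\omega$. There are at most $k$ errors, so at least $ck/2$ occur with probability at least $c/2$. Since $\int q=0$, each differing sign contributes a fixed positive multiple of $k^{-2}$ to $d$. Given any $\tilde S$, apply this bound to the hypothesis nearest to $\tilde S$ in $d$. It follows that, under some $\omega$, we have $d(\tilde S,S_R)\ge c''/k$ with probability at least $c/2$. ∎
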